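# Complexity of Adaptive and Non-Adaptive Optimization Algorithms for General One-Dimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many observations are needed to approximate the global minimum of a regular diffusion on the line, in natural scale and with an arbitrary speed measure. Errors are measured in probability. We express the non-adaptive complexity through the speed measure, and we determine the adaptive complexity up to a power of the logarithm of the non-adaptive one. A single algorithm, which only compares observed values, attains with $n^2\log^7 n$ observations every rate that an algorithm designed for the diffusion attains with $n$. When the non-adaptive complexity exponent $\alpha$ is finite, the adaptive exponent $\beta$ satisfies $0\le\beta\le\alpha-2$, and all such pairs occur.

*Key words and phrases.* Global optimization, average-case complexity, adaptive algorithms, speed measure, excursion theory.

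## 1 Introduction

An average-case analysis of global optimization starts from a probability model for the objective function. One would like to know how far its conclusions depend on that model. How does the complexity vary with the model? How much does adaption help? Must a good algorithm know the model? We take up these questions for all regular diffusions on the line in natural scale.

Most earlier work concerns Brownian motion. Ritter [16] proved that the best non-adaptive error from $n$ observations has order $n^{-1/2}$, and Asmussen et al [1] found the limit law for a uniform grid. Calvin and Glynn [4] asked what happens for other Markov processes. They obtained the same rate, with limit laws, for diffusions that are locally Brownian. Thøstesen [17] and Ivanovs [10] give related local limit theorems for stochastic differential equations and Lévy processes.

Adaptive algorithms are much faster on Brownian paths. Calvin et al [5] achieve every polynomial rate, and Grill et al [8] reach error $\varepsilon$ with $O(\log^2(1/\varepsilon))$ observations. Calvin [3] showed that the error cannot decay faster than $\exp(-cn/\log n)$.

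We make no regularity assumption on the speed measure, so the path need not have a scaling limit at its minimizer. Two mean times take the place of that limit. Roughly, $A(x)$ is the time spent within height $x$ of the minimum, and $\tau(x)$ is the time needed to climb from the minimum to height $x$. Both are explicit integrals of the speed measure. Our results are as follows.

- Error $\varepsilon$ requires of the order of $1/A(\varepsilon)$ non-adaptive observations, and uniform random search achieves this (Theorem 8).
- The adaptive complexity is $\sup_{\varepsilon\le x\le1}A(x)/\tau(x)$, up to powers of $\log(1/\tau(\varepsilon))$ (Theorem 9).
- One algorithm, which is told nothing about the diffusion, matches with $n^2\log^7n$ observations the rate of any algorithm that uses $n$. If the same rate is attainable with polynomially many non-adaptive observations, then $O(n\log^7n)$ suffice (Theorem 10).
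- When the non-adaptive complexity is polynomial in $1/\varepsilon$, adaption lowers its exponent by at least 2, and there is no other constraint. There is also a diffusion for which adaption does not improve the rate at all (Theorem 12).

Throughout, the error is the smallest observed value minus the minimum. Rates are rates in probability, and the adaptive lower bounds allow a slack in the error that tends to infinity arbitrarily slowly. We do not treat the mean error. For Brownian motion itself, the adaptive bounds quoted above are finer than ours.

Our algorithm is a beam search on dyadic intervals, close in spirit to those of Munos [13] and Bartlett et al [2]. Conditioning on the minimum follows [4]. The main new work is a lower bound for arbitrary adaptive algorithms, in terms of the same path quantities that govern the beam search.

Section 2 sets up the notation. Section 3 decomposes the path and proves the lower bound. Section 4 derives the complexity results and ends with particular diffusions.

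## 2 Notation and Background

Let $X$ be a regular diffusion on $\mathbb R$ in natural scale, with $X(0)=x_0$. Its speed measure $m$ may be any measure that is finite and positive on bounded open intervals. The generator is $\frac{d}{dm}\frac{d}{dx}$, so standard Brownian motion has $m(dx)=2\,dx$. We use Itô and McKean [9] for the general theory and Revuz and Yor [15] for excursions. The minimum $M$ of $X$ over $[0,1]$ is almost surely attained at a single time $T\in(0,1)$, and the law of $M$ is absolutely continuous; see Csáki et al [6].

An *algorithm* chooses $t_1,\dots,t_n\in[0,1]$. Each $t_k$ is a measurable function of $X(t_1),\dots,X(t_{k-1})$ and of a random seed independent of $X$. The algorithm may depend on $n$, $m$ and $x_0$. It is *non-adaptive* if the times depend only on the seed. Its error is
$$\Delta_n=\min_{k\le n}X(t_k)-M .$$
We write $\Delta_n=O_P(\varepsilon_n)$ if $\Delta_n/\varepsilon_n$ is tight. "With high probability" means with probability tending to 1. The symbols $\varepsilon_n$ and $K_n$ denote arbitrary positive deterministic sequences with $\varepsilon_n\to0$ and $K_n\to\infty$.

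Let $\mu(dv)=m(M+dv)$ for $v>0$. Put $A(J)=\int_Jv\,\mu(dv)$ for a set $J$, and define
$$A(x)=A((0,x]),\qquad \tau(x)=\int_{(0,x]}v\Big(1-\frac vx\Big)\mu(dv)=\frac1x\int_0^xA(s)\,ds,$$
$$W(\varepsilon)=\sup_{\varepsilon\le x\le1}\frac{A(x)}{\tau(x)},\qquad \Lambda(\varepsilon)=\log\Big(e+\frac1{\tau(\varepsilon)}\Big).$$
These quantities are random only through $M$. The function $\tau$ is continuous and strictly increasing, $\tau(0+)=0$, and
$$\tfrac12A(x/2)\le\tau(x)\le A(x).\tag{1}$$

They have counterparts on the path. Let $I(x)$ be the component containing $T$ of $\{t\in[0,1]:X(t)<M+x\}$. Its length $\ell(x)$ is nondecreasing and left-continuous. Let $V(J)$ be the time that $X-M$ spends in $J$ during $[0,1]$, and put $V(x)=V([0,x])$. Define
$$H(\varepsilon)=\sup_{x\ge\varepsilon}\frac{V(x)}{\ell(x)},\qquad D(\varepsilon)=\log_2\frac{12}{\ell(\varepsilon)} .$$
Thus $H$ is large when, at some level, the component containing the minimizer is a small part of the sublevel set.

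For $\lambda>0$ let $\psi_\lambda$ solve
$$\psi_\lambda(x)=x+\lambda\int_{(0,x]}(x-v)\psi_\lambda(v)\,\mu(dv),$$
and put $R_\lambda(x)=x\psi_\lambda'(x)/\psi_\lambda(x)$, using the right derivative. By convexity, $R_\lambda$ is right-continuous, $R_\lambda\ge1$, and $\psi_\lambda(x)/x$ increases from 1.

**Lemma 1** *$R_\lambda(x)$ is nondecreasing in $\lambda$. If $0<a<x$ and $R_\lambda\le B$ on $[a,x)$, then*
$$\lambda A((a,x))\le B\Big(1+\log\frac{\psi_\lambda(x)}x\Big).$$

*Proof:* The first claim follows from
$$\psi_\lambda'(x)\psi_{\tilde\lambda}(x)-\psi_\lambda(x)\psi_{\tilde\lambda}'(x)=(\lambda-\tilde\lambda)\int_{(0,x]}\psi_\lambda\psi_{\tilde\lambda}\,d\mu .$$
Since $d\psi_\lambda'=\lambda\psi_\lambda\,d\mu$, we have
$$\lambda v\,\mu(dv)=dR_\lambda+R_\lambda(R_\lambda-1)\frac{dv}v,\qquad (R_\lambda-1)\frac{dv}v=d\log\frac{\psi_\lambda(v)}v .$$
Integrating over $(a,x)$ gives the second claim. ∎

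**Lemma 2** *Let $F=\int L(v)\,\pi(dv)$, where $\pi$ is a probability measure and each $L(v)$ is exponential with mean 1, with arbitrary dependence. Then $P(F\le\delta)\le4\delta$ and $P(F>s)\le2e^{-s/2}$.*

*Proof:* If $F\le\delta$, then $\pi\{v:L(v)\le2\delta\}\ge1/2$. This random measure has mean at most $2\delta$, which gives the first bound. Jensen's inequality gives $Ee^{F/2}\le2$, and hence the second. ∎

## 3 Path Decomposition

We first replace the time interval $[0,1]$ by an excursion. Fix rationals $c_0<c_1<c<x_0$. Let $Z$ be the first excursion of $X$ below $c$ that reaches $c_1$, and let $S$ be its starting time. The path up to $S$, the excursion $Z$, and the path after $Z$ are independent.

Consider the event that $Z$ ends before time 1, contains $T$, and stays above $c_0$. These events, over all rational triples, cover almost every path. So to show that a probability tends to zero, it suffices to show this on each of them.

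Accordingly, in the probabilistic estimates below, $M,T,I,\ell,V$ refer to $Z$, and we restrict attention to $M>c_0$. Put
$$\xi=\min\{1,\;c_1-M,\;(c-M)/2\},\qquad t_0=(c-c_0)\,m([c_0,c]).$$
For $Z$, take the supremum defining $H(\varepsilon)$ over $\varepsilon\le x<\xi$. On the event above, the sublevel sets of $Z$ and of $X$ agree at all small heights. The two versions of $H(\varepsilon)$ therefore differ by at most a finite random variable that does not depend on $\varepsilon$.

We may condition on the seed and on the path before and after $Z$. An algorithm for $X$ then becomes an algorithm for $Z$, provided we tell it the duration of $Z$.

The next theorem collects known facts. The decomposition is due to Williams [18]; see Pitman and Yor [14] for general diffusions, and Kent [11] for the product formula.

**Theorem 3** *Given $M$, the two halves of $Z-M$, read outward from $T$, are independent copies of a diffusion $Y$ started at 0 and stopped at $c-M$. The process $Y$ is a time change of a 3-dimensional Bessel process. If $\sigma_x$ is its hitting time of $x\le c-M$, then:*

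*(a) Its occupation measure up to $\sigma_x$ is $L(v)\mu(dv)$, where $L(v)$ is exponential with mean $v(1-v/x)$.*

*(b) $Ee^{-\lambda\sigma_x}=x/\psi_\lambda(x)=\prod_k(1+\lambda/\lambda_k(x))^{-1}$. Here $1/\lambda_1(x)\ge1/\lambda_2(x)\ge\cdots$ are the eigenvalues of the kernel $g_x(v,v')=(v\wedge v')(1-(v\vee v')/x)$ on $L^2((0,x),\mu)$.*

*(c) After $\sigma_x$ it returns to $v<x$ with probability at most $v/x$.*

Write $P^M$ and $E^M$ for conditioning on $M$, and mark the right and left halves by $+$ and $-$. Then $\ell(x)=\sigma_x^++\sigma_x^-$. For $x\le\xi$ and $J\subset(0,\xi]$, Lemma 2 gives
$$E^M\ell(x)=2\tau(x),\qquad P^M\big(\ell(x)\le\delta\tau(x)\big)\le4\delta,\tag{2}$$
$$E^MV(x)\le2A(x),\qquad P^M\big(V(x)\le\delta A(x)\big)\le8\delta,\qquad P^M\big(V(J)>sA(J)\big)\le4e^{-s/4}.\tag{3}$$
Limits proved under $P^M$ pass to $P$ by bounded convergence.

Our first task is to bound the chance that an algorithm finds one short excursion among many. Fix a level $\theta<c_1$ that is not an atom of $m$, and fix $y\in[c_0,\theta)$. Let $Q=P(\,\cdot\mid y<M<\theta)$. Let $u(t)$ be the transition density from $\theta$ to $\theta$, with respect to $m$, of $X$ killed on leaving $(y,c)$. Put
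$$G_y(t)=\int_0^tu(s)\,ds,\qquad\text{so that}\qquad G_y(\infty)=\frac{(\theta-y)(c-\theta)}{c-y}.$$
By the eigenfunction expansion, $u$ is a positive combination of decaying exponentials. Their rates are at least $1/t_0$, because the Green operator has trace at most $t_0$. Hence $u$ is log-convex, and $\kappa=-u'/u$ is nonincreasing and at least $1/t_0$.

A *loop of length $\rho$* is a bridge of the killed process from $\theta$ to $\theta$ in time $\rho$. It is reversible and strong Markov. Let $\nu$ be the excursion measure at $\theta$, with local time normalized as a density with respect to $m$. Let $\mathcal B$ be a set of excursions below $\theta$ that stay above $y$. By the compensation formula, the expected number of $\mathcal B$-excursions in the loop that start in $ds$ and have duration in $d\zeta$ is
$$\frac{u(s)\,u(\rho-s-\zeta)}{u(\rho)}\,ds\;\nu(\mathcal B;d\zeta).\tag{4}$$
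Under $Q$, the part of $Z$ between its first and last visits to $\theta$ is a loop whose length has density $u/G_y(\infty)$.

**Lemma 4** *Let $\gamma\ge1$ and $h\ge t_0\exp(-e^\gamma)$. Suppose every excursion in $\mathcal B$ has duration at most $h$. Then, for an absolute constant $C$ and every algorithm with $n$ observations,*
$$Q(\text{some observation falls in a }\mathcal B\text{-excursion})\le Cn\gamma\,\nu(\mathcal B)\,G_y(h).$$

*Proof:* Fix $b\ge h$ and put
$$w(s)=u(s)e^{\kappa(b)s},\qquad \Gamma(b)=e^{\kappa(b)h}\int_0^bw(s)\,ds .$$
The function $w$ is nonincreasing on $(0,b]$, and
$$u(r)\le e^{\kappa(b)t}\,u(r+t)\qquad(r\ge b,\ t\ge0).\tag{5}$$

The first $k$ observation times cut the lifetime of $Z$ into gaps. If $Z$ visits $\theta$ in a gap, call the part between the first and last such visits the loop of that gap. Say that a $\mathcal B$-excursion is *exposed* at stage $k$ if it contains one of these observation times, or lies within time $b$ of an end of its loop. By (4) and the law of the initial loop, the expected number exposed at stage 0 is at most $2\nu(\mathcal B)G_y(b)\le2\nu(\mathcal B)\Gamma(b)$.

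Now condition on the duration of $Z$ and on the first $k-1$ observations. They determine $t_k$ and its gap. Condition also on the end times of the loop of that gap. If there is no such loop, or $t_k$ lies outside it, nothing new is exposed.

Otherwise this piece of path has the law of a loop of known length $\rho$. Indeed, the conditional law given adaptively chosen observations is the same as if their times had been fixed, so the first-entrance, last-exit decomposition applies. The condition $M<\theta$ holds automatically, since the path visits $\theta$.

Let $p$ be the position of $t_k$ in the loop, and let $(g,d)$ be the excursion interval containing $p$. A newly exposed excursion $(s,s+\zeta)$ has $s>b$ and $r:=\rho-s-\zeta>b$. It must contain $p$, or start in $[d,d+b]$, or end in $[g-b,g]$.

In the first case $s$ ranges over an interval of length at most $h$. Log-convexity and (5) give
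$$\frac{u(s)u(r)}{u(\rho)}\le\frac{u(b)\,u(s+r-b)}{u(s+r+\zeta)}\le e^{\kappa(b)h}w(b).$$
Since $hw(b)\le\int_0^bw$, the expected number of these excursions is at most $\nu(\mathcal B)\Gamma(b)$.

In the second case, condition on $d$. The path after $d$ is a loop, so by (4) and (5) the expected number is again at most $\nu(\mathcal B)\Gamma(b)$. The third case follows by time reversal. Summing over the stages bounds the probability in the lemma by
$$(2+3n)\,\nu(\mathcal B)\,\Gamma(b).$$

It remains to choose $b$. Take $h$ as the unit of time, and note that $u(1)\le G_y(1)$.

*Case 1: $\kappa(\gamma)\le3$.* Take $b=\gamma$. Since $w$ is nonincreasing, $\Gamma(b)\le e^6\gamma\,G_y(1)$.

*Case 2: $\kappa(\gamma)>3$ and $\kappa(e^\gamma)\le2$.* Take $b=e^\gamma$. Then $(\log w)'\le-1$ on $[1,\gamma]$, so
$$\int_0^bw\le e^2G_y(1)+w(1)\big(1+be^{1-\gamma}\big).$$
Hence $\Gamma(b)\le5e^4G_y(1)$.

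*Case 3: $\kappa(e^\gamma)>2$.* Then
$$G_y(\infty)\le G_y(1)+\tfrac12u(1)+u(1)e^{-2(e^\gamma-1)}t_0\le9G_y(1).$$
By (4), the expected number of all $\mathcal B$-excursions is $\nu(\mathcal B)G_y(\infty)$. This gives the bound directly. ∎

On $\{M<\theta\}$, let $Z_\theta$ be the excursion below $\theta$ that contains $T$, shifted to start at time 0. It determines $M$ and $\ell(x)$ for $x\le\theta-M$, but not the position of $T$.

**Theorem 5** *Let $\gamma$ and $h$ be as in Lemma 4. Almost surely on $\{M>c_0,\ 0<\theta-M<\xi,\ \ell(\theta-M)\le h\}$,*
$$P\big(\text{some observation falls in }I(\theta-M)\,\big|\,Z_\theta\big)\le\frac{Cn\gamma}{R_{1/h}(\theta-M)},$$
*where $C$ is an absolute constant.*

*Proof:* Let $c_0\le y<y'<\theta$. Let $\mathcal B$ be any set of excursions with duration at most $h$ and minimum in $(y,y']$. Put $p(y)=P(y<M<\theta)$. Lemma 4 gives
$$P\big(Z_\theta\in\mathcal B,\ I(\theta-M)\text{ is observed}\big)\le Cn\gamma\,\nu(\mathcal B)\,p(y)\,G_y(h).$$
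If $Z$ makes a $\mathcal B$-excursion and otherwise stays above $y'$, then $Z_\theta\in\mathcal B$. So the compensation formula gives
$$P(Z_\theta\in\mathcal B)\ge\nu(\mathcal B)\,p(y')\,G_{y'}(\infty).$$
As $\mathcal B$ is arbitrary, the conditional probability in the theorem is at most
$$Cn\gamma\,\frac{p(y)\,G_y(h)}{p(y')\,G_{y'}(\infty)}$$
almost surely on $\{y<M\le y',\ \ell(\theta-M)\le h\}$.

Let $\psi$ and $\varphi$ be the positive solutions on $(y,c)$ of $\frac d{dm}\frac d{dx}f=f/h$ that vanish at $y$ and at $c$, respectively. Since $\varphi$ decreases,
$$G_y(h)\le e\int_0^\infty e^{-t/h}u(t)\,dt=e\,\frac{\psi\varphi}{\psi'\varphi-\psi\varphi'}(\theta)\le e\,\frac{\psi(\theta)}{\psi'(\theta)} .$$
The last ratio is continuous in $y$, because $\psi$ is proportional to $f_1(y)f_2-f_2(y)f_1$ for a fixed basis $f_1,f_2$ of solutions. At $y=M$ it equals $(\theta-M)/R_{1/h}(\theta-M)$. Let $y$ and $y'$ tend to $M$ through the rationals, and use $G_M(\infty)\ge(\theta-M)/2$. ∎

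The second task is to show that an algorithm cannot skip many time scales. Put $\varepsilon=\varepsilon_n$, and let $E_n$ be the event that one of its $n$ observations falls in $I(\varepsilon/2)$.

**Lemma 6** *For every sequence of algorithms, $P\big(E_n,\ \tau(\varepsilon/2)\le n^{-24n-6}\big)\to0$.*

*Proof:* Condition on $M$. We first show that
$$\lambda_1(z)\,\tau(z)\le16\big\lceil\log_2(2t_0/\tau(z))\big\rceil\qquad(z\le\xi).\tag{6}$$
Cover $(0,z)$ by the intervals $(z2^{-k-1},z2^{-k}]$, $k\ge1$, and their mirror images. If $J$ is one of these, then $z2^{-k-2}\le g_z\le z2^{-k}$ on $J\times J$. The Rayleigh quotient of $1_J$ therefore gives
$$\int_Jg_z(v,v)\,\mu(dv)\le4/\lambda_1(z).$$
The intervals with $k>k_0$ together contribute at most $2^{-k_0}t_0$ to $\tau(z)=\int g_z(v,v)\,\mu(dv)$. Taking $k_0=\lceil\log_2(2t_0/\tau(z))\rceil$ proves (6).

For $1\le i\le4n+1$ define $z_i$ by $\tau(z_i)=n^{-6i}$. For large $n$ we have $z_1<\xi$. Write $I_i$, $\ell_i$, $\sigma_i^\pm$ for the quantities at level $z_i$, and put $a_i^\pm=\sigma_i^\pm-\sigma_{i+1}^\pm$.

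By Theorem 3(b), $\sigma_i^+$ is a sum of independent exponential variables, so its density is at most $\lambda_1(z_i)$. If $|a_i^+-a_i^-|<\ell_{i+1}$, then $|\sigma_i^+-\sigma_i^-|<2\ell_{i+1}$. By (2) and (6), this has probability at most
$$P^M\big(\ell_{i+1}>n^2\tau(z_{i+1})\big)+4n^2\tau(z_{i+1})\lambda_1(z_i)=O(n^{-2}),$$
uniformly in $i\le4n$. Thus, with high probability,
$$|a_i^+-a_i^-|\ge\ell_{i+1}\qquad(1\le i\le4n).\tag{7}$$

The pieces of the two halves between the times $\sigma^\pm_{i+1}$ and $\sigma^\pm_i$ are independent and identically distributed, and they are independent for different $i$. Condition on everything except which of the two $i$th pieces lies on the left, for $1\le i\le4n$. What remains is $4n$ independent fair coins. Assume (7), which does not depend on the coins.

The first $i-1$ coins determine the position of $I_i$ and the path outside $I_i$. So they determine the time of the first observation in $I_i$, if there is one. By (7), the two possible positions of $I_{i+1}$ are disjoint. From the first $i-1$ coins we can therefore name a value of the $i$th coin that leaves this observation outside $I_{i+1}$. If there is no such observation, name either value.

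Call $i$ a miss if the coin takes the named value. The number of misses is Binomial$(4n,1/2)$. If $I_{4n+1}$ is observed, then each miss yields an observation in $I_i\setminus I_{i+1}$. These sets are disjoint, so there are at most $n$ misses, and this has probability tending to 0. Finally, $\tau(\varepsilon/2)\le n^{-24n-6}$ implies $I(\varepsilon/2)\subset I_{4n+1}$. ∎

We can now prove the lower bound on which the adaptive results rest.

**Theorem 7** *For every sequence of algorithms, the probability that $\Delta_n\le\varepsilon_n/K_n$ while one of*
$$H(\varepsilon_n)\le80\,n\log^4n,\qquad \ell(\varepsilon_n)\ge n^{-25n},\qquad \Lambda(\varepsilon_n)\le25\,n\log n$$
*fails tends to 0.*

*Proof:* By Theorem 3(c), the event $\{\Delta_n\le\varepsilon/K_n\}$ implies $E_n$, apart from probability $4/K_n+o(1)$. We work on $E_n$ and discard events whose probability tends to 0. By Lemma 6 and (2), we may assume that $\tau(\varepsilon/2)>n^{-24n-6}$ and
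$$n^{-25n}\le\ell(\varepsilon/2)\le\ell(\xi)\le n/2 .$$
This gives the second and third inequalities.

Put $B=n\log^2n$, and let $h(x)$ be the least integer power of 2 that is at least $\ell(x)$. Let $\Theta$ be a countable dense set of non-atoms of $m$. Call $\theta\in\Theta$ *thin* if $x=\theta-M$ satisfies
$$\varepsilon/2\le x<\xi,\qquad \ell(x)\ge n^{-25n},\qquad R_{1/h(x)}(x)>B .$$
Take a finite subset of $\Theta$. The event that $\theta$ is its lowest thin element is determined by $Z_\theta$, and these events are disjoint. On $E_n$, the interval $I(\theta-M)$ is observed for every thin $\theta$. Apply Theorem 5 with $\gamma=2\log n$, which is permitted for large $n$. Summing over $\theta$ and then letting the finite set increase to $\Theta$, we obtain
$$P(E_n,\ \text{some level is thin})\le\frac{2Cn\log n}{B}\to0 .$$
So we may assume that no level is thin.

We discard two more events. Let $h$ range over the powers of 2 in $[n^{-25n},n]$. For large $n$ there are at most $n^2$ of them.

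First, if $z\le\xi$ solves $\psi_{1/h}(z)/z=n^2$, then Theorem 3(b) gives
$$P^M(\ell(z)\le h)\le e\,E^Me^{-\ell(z)/h}=en^{-4}.$$
So we may assume, for all these $h$, that
$$x\le\xi\text{ and }\ell(x)\le h\quad\text{imply}\quad\psi_{1/h}(x)/x\le n^2.\tag{8}$$

Second, let $J_h$ be the largest interval $(\varepsilon/2,z)$ with $z\le\xi$ and $A(J_h)\le3Bh\log n$. It depends only on $M$. By (3) with $s=12\log n$, we may assume, for all these $h$, that
$$V(J_h)\le36Bh\log^2n.\tag{9}$$

Now let $\varepsilon\le x<\xi$ and $h=h(x)$. If $v\in[\varepsilon/2,x)$ and $M+v\in\Theta$, then
$$R_{1/h}(v)\le R_{1/h(v)}(v)\le B.$$
By right-continuity, $R_{1/h}\le B$ on all of $[\varepsilon/2,x)$. Lemma 1 and (8) show that $(\varepsilon/2,x)\subset J_h$. Since $h<2\ell(x)$, (9) gives
$$V((\varepsilon/2,x))\le72\,n\log^4n\cdot\ell(x).$$
The same bound holds for $(\varepsilon/2,x]$. Indeed, the endpoint matters only if $x$ is an atom of $\mu$. Given $M$, these are countably many fixed levels. Almost surely $\ell$ is continuous at each of them, so we can approach $x$ from above.

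Finally, $E^MV(\varepsilon/2)\le4\tau(\varepsilon)$ by (1) and (3). So (2) gives $V(\varepsilon/2)\le n\,\ell(\varepsilon)$ with high probability. Adding the two bounds proves the first inequality, with room for the bounded difference between the two versions of $H$. ∎

## 4 Approximation of the Minimum

We begin with non-adaptive algorithms.

**Theorem 8** *(a) For every sequence of non-adaptive algorithms,*
$$P\big(\Delta_n\le\varepsilon_n,\ nA(\varepsilon_n)\le1/K_n\big)\to0 .$$
*(b) For independent uniform observation times,*
$$P\big(\Delta_n>\varepsilon_n,\ nA(\varepsilon_n)\ge K_n\big)\to0 .$$

*Proof:* (a) Condition on $M$, $S$ and the observation times, and fix $x<\xi$. Let $\eta$ be the time the left half takes to pass from $x$ to $c-M$. As a diffusion hitting time, $\eta$ has a density $f$. It is independent of the path within $I(x)$, and $I(x)$ starts at $S+\eta$.

On $\{f(\eta)\le K\}$, a fixed time therefore falls in $I(x)$ at height at most $\varepsilon$ with probability at most $KE^MV(\varepsilon)$. By Theorem 3(c) and (3),
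$$P^M(\Delta_n\le\varepsilon)\le2\varepsilon/x+P^M(f(\eta)>K)+2KnA(\varepsilon).\tag{10}$$
Take $K=\sqrt{K_n}$.

(b) Given the path, $\Delta_n>\varepsilon$ has probability at most $e^{-nV(\varepsilon)}$. Apply (3) with $\delta=K_n^{-1/2}$. ∎

Next we define an adaptive algorithm. The *search of width $w$* runs in stages $j=0,1,\dots$. Its candidates at stage $j$ are dyadic intervals of length $2^{-j}$, starting with $[0,1]$. Each stage has three steps.

1. Observe the path at an independent uniform point of each candidate.
2. Keep the $w$ candidates with the smallest observed values, or all of them if there are fewer. Break ties arbitrarily.
3. Take as new candidates the halves of all intervals of this stage that are at most two places from a kept one.

A stage uses at most $10w$ observations. For $n\ge2$ put $k=\lfloor\log_2n\rfloor$. The algorithm $U_n$ runs the searches of widths $2,4,\dots,2^k$, stopping each after $\lfloor n/k\rfloor$ observations. Write $\Delta_n^U$ for its error. The algorithm has no parameter other than $n$, and it uses only comparisons of observed values.

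**Theorem 9** *(a) For every sequence of algorithms,*
$$P\Big(\Delta_n\le\varepsilon_n/K_n\ \text{ and }\ \big[\,W(\varepsilon_n)>n\log^5n\ \text{ or }\ \Lambda(\varepsilon_n)>25\,n\log n\,\big]\Big)\to0 .$$
*(b) For the algorithms $U_n$,*
$$P\big(\Delta^U_n>\varepsilon_n,\ W(\varepsilon_n)\Lambda(\varepsilon_n)^3\le n/\log^3n\big)\to0 .$$

**Theorem 10** *Let $\Delta_n$ be the errors of any sequence of algorithms, and put $N_n=\lceil n^2\log^7n\rceil$. Then*
$$P\big(\Delta_n\le\varepsilon_n/K_n,\ \Delta^U_{N_n}>\varepsilon_n\big)\to0.\tag{11}$$
*In particular, $\Delta_n=O_P(\varepsilon_n)$ implies $\Delta^U_{N_n}=O_P(\varepsilon_n)$. If error $O_P(\varepsilon_n)$ is also attained with $N_n'\ge n$ non-adaptive observations, this implication holds with*
$$N_n=\big\lceil n\log^6n\cdot\min\{n\log n,\ \log N_n'\}\big\rceil .$$

Both proofs use the following lemma, in which the path is fixed.

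**Lemma 11** *There is an absolute constant $C_0$ with the following property. For any continuous function on $[0,1]$ with minimizer $T$, and any $n\ge2$ with*
$$n\ge C_0\,\big(H(\varepsilon)+\log n\big)\,D(\varepsilon)\,\log n,$$
*we have $P(\Delta_n^U>\varepsilon)\le1/n$.*

*Proof:* Let $w$ be the least power of 2 that is at least $18H(\varepsilon)+2\log_2n$. Put
$$x_j=\sup\{x:\ell(x)\le3\cdot2^{-j}\},$$
with $\sup\emptyset=0$, and let $d$ be the first $j$ with $x_j\le\varepsilon$. Then $d+1\le D(\varepsilon)$. For a suitable $C_0$, the search of width $w$ is part of $U_n$ and completes stage $d$. Imagine that the uniform points have been drawn in advance in all dyadic intervals.

Choose nested dyadic intervals containing $T$, one for each stage. Call these intervals and their immediate neighbors *central*. For $j\le1$ all intervals are kept.

For $j\ge2$ and $x>x_j$, the interval $I(x)$ is longer than $3\cdot2^{-j}$, so it covers a central interval. Letting $x\downarrow x_j$, we find a central interval on which the function is at most $M+x_j$. If that interval is kept, all central intervals of the next stage are candidates.

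Let $2\le j<d$. Then $x_j>\varepsilon$, and $\ell(x_j)\le3\cdot2^{-j}$ by left-continuity. The number of stage-$j$ intervals whose point has value at most $M+x_j$ is a sum of independent indicators, with mean
$$2^jV(x_j)\le3H(\varepsilon).$$
By Chernoff's bound it exceeds $w$ with probability at most $(e/6)^w\le n^{-2}$.

If this happens at none of these stages, then by induction all central intervals of stage $d$ are candidates. One of them yields a value at most $M+x_d\le M+\varepsilon$. Since $d\le n$, the lemma follows. ∎

*Proof of Theorem 10:* By Theorem 7, on $\{\Delta_n\le\varepsilon_n/K_n\}$ we may assume that $H(\varepsilon_n)\le80n\log^4n$ and $D(\varepsilon_n)=O(n\log n)$. Lemma 11 then gives (11).

Suppose $\Delta_n=O_P(\varepsilon_n)$. It suffices to prove $P(\Delta^U_{N_n}>K_n\varepsilon_n)\to0$ whenever $K_n\to\infty$ and $K_n\varepsilon_n\to0$. This follows from (11), with $K_n\varepsilon_n$ and $\sqrt{K_n}$ in place of $\varepsilon_n$ and $K_n$.

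For the last claim, apply (10) with $N_n'$ observations. It shows that $N_n'A(K_n\varepsilon_n/2)\ge1/n$ with high probability. By (1) and (2), $D(K_n\varepsilon_n)=O(\log N_n')$ with high probability. Use the smaller of the two bounds on $D$ in Lemma 11. ∎

*Proof of Theorem 9:* (a) The claim about $\Lambda$ is part of Theorem 7. Condition on $M$, and suppose $W(\varepsilon_n)>n\log^5n$. The ratio $A/\tau$ is bounded on $[\xi,1]$. So for large $n$ there is $x\in[\varepsilon_n,\xi)$ with $A(x)>n\log^5n\cdot\tau(x)$. By (2) and (3), with high probability
$$V(x)\ge A(x)\log^{-1/3}n,\qquad \ell(x)\le\tau(x)\log^{1/3}n .$$
Then $H(\varepsilon_n)\ge n\log^{13/3}n$, and Theorem 7 applies.

(b) Condition on $M$, and write $\Lambda=\Lambda(\varepsilon_n)$, which tends to infinity. Choose $O(\Lambda)$ levels $\varepsilon_n=z_0<z_1<\dots<z_k=\xi$ with $\tau(z_{i+1})\le2\tau(z_i)$. By (2) and (3), with probability $1-O(\Lambda^{-1/2})$,
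$$\ell(z_i)\ge\Lambda^{-3/2}\tau(z_i)\quad\text{and}\quad V(z_i)\le8A(z_i)\log\Lambda\qquad\text{for all }i.$$
On $[z_i,z_{i+1}]$ we then have $V/\ell\le16W(\varepsilon_n)\Lambda^{3/2}\log\Lambda$. So with high probability $H(\varepsilon_n)\le W(\varepsilon_n)\Lambda^2$ and $D(\varepsilon_n)\le2\Lambda$. Apply Lemma 11. ∎

We do not know whether the exponent 2 in Theorem 10 can be lowered.

Relation (11) extends to every regular diffusion without killing on an open interval with inaccessible ends, provided its scale function $s$ is locally absolutely continuous. This includes the class treated in [4]. To see this, modify the speed measure outside a large compact set. Up to time 1, $s(X)$ then agrees with a diffusion of our class, with probability as close to 1 as we wish. Since $s(M)$ has a density, $0<s'(M)<\infty$ almost surely. Small errors for $X$ and for $s(X)$ are thus asymptotically proportional, and $U_n$ makes the same observations on both.

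We turn to the power of adaption. Let $\alpha$ be the infimum of those $a>0$ for which some non-adaptive algorithms have error $O_P(n^{-1/a})$. Define $\beta$ in the same way over all algorithms. Since $A$ and $W$ are monotone, Theorem 8 gives
$$\alpha=\inf\{a>0:\ P(A(\varepsilon)\ge\varepsilon^a)\to1\text{ as }\varepsilon\to0\}.\tag{12}$$
If $\alpha<\infty$, then $\Lambda(\varepsilon)=O(\log(1/\varepsilon))$ with high probability, and Theorem 9 gives
$$\beta=\inf\{a>0:\ P(W(\varepsilon)\le\varepsilon^{-a})\to1\text{ as }\varepsilon\to0\}.\tag{13}$$
In that case it also gives $\Delta_n^U=O_P(n^{-1/a})$ for every $a>\beta$.

**Theorem 12** *(a) If $\alpha<\infty$, then $0\le\beta\le\alpha-2$.*

*(b) Every pair with $0\le\beta\le\alpha-2<\infty$ occurs for some speed measure.*

*(c) For some speed measure, uniform random search has $\Delta_n=O_P(1/\log n)$, while every sequence of algorithms has $1/\Delta_n=O_P(\log n)$.*

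*Proof:* (a) Since $M$ has a density, $m$ almost surely has a finite derivative at $M$. So $A(x)\le Cx^2$ on $(0,1]$ for a finite random $C$, and $\alpha\ge2$.

Fix $a>\alpha$ and an integer $k$, and put $\delta=\varepsilon/2$. With high probability, $A(\delta^{i/k})\ge\delta^{ai/k}$ for $1\le i\le k$. Given $x\in[\varepsilon,1]$, choose $i$ with $\delta^{i/k}\le x/2\le\delta^{(i-1)/k}$. By (1),
$$\frac{A(x)}{\tau(x)}\le\frac{2Cx^2}{A(x/2)}\le8C\,\delta^{2(i-1)/k-ai/k}\le8C\,\delta^{-(a-2)-2/k}.$$
Now use (13), and let $a\downarrow\alpha$ and $k\to\infty$.

For (b) and (c), let $1>r_1>r_2>\cdots$ be powers of $1/2$, let $0<q_{k+1}\le q_k/2$, and take
$$m=\sum_{k\ge1}q_kr_k\sum_{j\in\mathbb Z}\delta_{jr_k}.$$
Counting the points of $r_k\mathbb Z$ at heights in $[x/4,3x/4]$ gives
$$\tau(x)\ge q_kx^2/22\qquad(x\ge4r_k).\tag{14}$$

Let $d_k$ be the distance from $M$ up to the next point of $r_k\mathbb Z$. Because $M$ has a density, $r_k/d_k$ is tight. By the Borel–Cantelli lemma under Lebesgue measure, almost surely $d_k\ge r_k/k^2$ for large $k$.

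The lattices are nested, so only those of index greater than $k$ meet $(M,M+d_k)$. Hence
$$\tau(d_k)\le A(d_k-)\le2d_kq_{k+1}r_k,\qquad A(d_k)\ge d_kq_kr_k,\qquad W(d_k)\ge\frac{q_k}{2q_{k+1}}.\tag{15}$$

(b) Brownian motion has $A(x)=x^2$ and $W=3$, which gives the pair $(2,0)$. For a target pair with $\alpha>2$, take $q_1=1$ and $q_{k+1}=r_k^{\alpha-2}$. Choose the $r_k$ so that $q_{k+1}\le q_k/2$ and
$$\frac{\log r_{k-1}}{\log r_k}\to1-\frac{\beta}{\alpha-2}.$$
Then $q_k=r_k^{\alpha-2-\beta+o(1)}$ and $k=r_k^{-o(1)}$.

Using (14) with the least $k$ such that $4r_k\le x$, we get $A(x)\ge\tau(x)\ge c\,x^\alpha$ for small $x$, with $c>0$.

For an upper bound, let $i$ be the least index with $d_i\le x$. Only lattices of index at least $i$ meet $(M,M+x]$, so $A(x)\le2xq_i(x+r_i)$. For small $x$ we have $r_i\le i^2x$, and hence $r_i\le x^{1-o(1)}$. It follows that $A(x)\le x^{\alpha-\beta-o(1)}$; when $\beta=\alpha-2$, use $q_i\le1$. Thus $W(\varepsilon)\le\varepsilon^{-\beta-o(1)}$.

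In the other direction, along $\varepsilon=r_k/(2k^2)$, (15) gives
$$A(\varepsilon)\le\varepsilon^{\alpha-o(1)},\qquad W(\varepsilon)\ge\varepsilon^{-\beta+o(1)}.$$
By (12) and (13), the exponents are $\alpha$ and $\beta$.

(c) Take $r_k=2^{-k}$ and $q_k=\exp(-2^k)$. By (14), $A(x)\ge x^2e^{-8/x}/22$ for small $x$. So Theorem 8(b) gives $\Delta_n\le16/\log n$ with high probability for uniform random search.

Now choose $k=k(n)$ with $2\log n\le2^k<4\log n$. For any $K_n\to\infty$ we have $r_k/K_n\le d_k$ with high probability, and then (15) gives $W(r_k/K_n)\ge n^2/2$. By Theorem 9(a), every sequence of algorithms has $P(\Delta_n\le r_k/K_n^2)\to0$. This proves the claim. ∎

We end with two classes of diffusions for which the results take a simple form.

Let $m'$ be the density of the absolutely continuous part of $m$. Almost surely $A(x)/x^2\to m'(M)/2$. By Theorem 8, the Brownian rate $n^{-1/2}$ is attainable without adaption if and only if $m'(M)>0$ almost surely. No continuity of $m'$ is needed, and a singular part of $m$ has no effect. In this case $A/\tau\to3$, so $U_n$ needs only a power of $\log(1/\varepsilon)$ observations.

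Suppose next that $\log m((y,y+x])/\log x$ tends to a constant $d<\infty$ as $x\downarrow0$, for Lebesgue-almost every $y$. Then $A(x)$ and $\tau(x)$ are both $x^{1+d+o(1)}$, so $\alpha=1+d$ and $\beta=0$. This applies to the singular diffusion of Fontes et al [7], whose speed measure is generated by a stable subordinator of index $p\in(0,1)$. For almost every such measure, $d=1/p$ by the small-time behavior of the subordinator [12] and Fubini's theorem. The best non-adaptive rate is then $n^{-p/(1+p)+o(1)}$, while $U_n$ converges faster than every power of $n$.

## References

[1] Asmussen, S., Glynn, P. and Pitman, J., Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* **5** (1995), 875–896.

[2] Bartlett, P., Gabillon, V. and Valko, M., A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *Algorithmic Learning Theory*, 2019. arXiv:1810.00997.

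[3] Calvin, J., A lower bound on complexity of optimization on the Wiener space. *Theoret. Comput. Sci.* **383** (2007), 132–139.

[4] Calvin, J. and Glynn, P., Complexity of non-adaptive optimization algorithms for a class of diffusions. *Stochastic Models* **12** (1996), 343–365.

[5] Calvin, J., Hefter, M. and Herzwurm, A., Adaptive approximation of the minimum of Brownian motion. *J. Complexity* **39** (2017), 17–37.

[6] Csáki, E., Földes, A. and Salminen, P., On the joint distribution of the maximum and its location for a linear diffusion. *Ann. Inst. Henri Poincaré* **23** (1987), 179–194.

[7] Fontes, L., Isopi, M. and Newman, C., Random walks with strongly inhomogeneous rates and singular diffusions: convergence, localization and aging in one dimension. *Ann. Probab.* **30** (2002), 579–604.

[8] Grill, J.-B., Valko, M. and Munos, R., Optimistic optimization of a Brownian. *Advances in Neural Information Processing Systems*, 2018. arXiv:1901.04884.

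[9] Itô, K. and McKean, H., *Diffusion Processes and Their Sample Paths.* Springer, Berlin, 1965.

[10] Ivanovs, J., Zooming in on a Lévy process at its supremum. *Ann. Appl. Probab.* **28** (2018), 912–940.

[11] Kent, J., Eigenvalue expansions for diffusion hitting times. *Z. Wahrsch. Verw. Gebiete* **52** (1980), 309–319.

[12] Sato, K., *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

[13] Munos, R., Optimistic optimization of a deterministic function without the knowledge of its smoothness. *Advances in Neural Information Processing Systems*, 2011.

[14] Pitman, J. and Yor, M., Decomposition at the maximum for excursions and bridges of one-dimensional diffusions. In *Itô's Stochastic Calculus and Probability Theory*. Springer, Tokyo, 1996, 293–310.

[15] Revuz, D. and Yor, M., *Continuous Martingales and Brownian Motion.* Springer, Berlin, 1991.

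[16] Ritter, K., Approximation and optimization on the Wiener space. *J. Complexity* **6** (1990), 337–364.

[17] Thøstesen, J., Local behavior of diffusions at the supremum. arXiv:2111.09048, 2021.

[18] Williams, D., Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proc. London Math. Soc.* (3) **28** (1974), 738–768.
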